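\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Cost of Bias Reduction in Compressed Sensing:\\ Lower Bounds for Every Measurement Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex penalties reduce the shrinking bias of the $\ell^1$- and nuclear norms, but they can create local minimizers. We ask how many measurements are needed to avoid both problems when the measurement matrix may be designed freely. For $K$-sparse vectors in $\R^n$ with $n/K$ large, we prove lower bounds that hold for every matrix.

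If the bias of the relaxation of Olsson, Carlsson and Gerosa is a fraction $\varepsilon\in[\sqrt{2K/n},1/4]$ of its threshold, then excluding local minimizers that miss the true support requires order $K\log(n/K)/(\varepsilon^2\log(1/\varepsilon))$ measurements. The same bound holds for $(1+\varepsilon)$-approximate $\ell^1/\ell^1$ recovery by any decoder, where it is optimal up to the factor $\log(1/\varepsilon)$.

We then consider all non-negative, non-constant, sign and permutation invariant penalties that grow sublinearly on $K$-sparse vectors. The least number of measurements for which such a penalty can give a convex least squares objective has order $K\log^2(n/K)$ if $K\ge n^\alpha$ for a fixed $\alpha>0$. For all $K$ it has this order up to a factor $\log\log(n/K)$. For $n\times n$ matrices of rank $K$ and penalties of the singular values, the order is $nK\log(n/K)$.
\end{abstract}

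\section{Introduction and Background}

Let $A$ be an $m\times n$ matrix and let $b$ be a measurement of a $K$-sparse vector $x_0$, that is, one with $\|x_0\|_0\le K$. The standard estimate of $x_0$ is a minimizer of
\begin{equation}\label{eq:obj}
R(x)+\|Ax-b\|^2 .
\end{equation}
With $R=\lambda\|\cdot\|_1$ the problem is convex. It is accurate \cite{crt} under the Restricted Isometry Property (RIP)
\begin{equation}\label{eq:rip}
(1-\delta_s)\|x\|^2\le\|Ax\|^2\le(1+\delta_s)\|x\|^2,\qquad \|x\|_0\le s,
\end{equation}
with $s$ a multiple of $K$. However, the same parameter decides which elements are removed and how much the others are shrunk. We separate these two effects through the slopes
\begin{equation}\label{eq:slopes}
\lambda_0(R)=\liminf_{x\to0}\frac{R(x)-R(0)}{\|x\|_1},\qquad
\lambda_\infty(R)=\limsup_{\|x\|\to\infty,\ \|x\|_0\le K}\frac{R(x)}{\|x\|_1},
\end{equation}
which we call the \emph{threshold} and the \emph{bias} of $R$. They are equal for the $\ell^1$-norm. SCAD \cite{fanli}, MCP \cite{mcp} and the quadratic envelope of $\mu\|x\|_0$ \cite{carlsson} have a positive threshold and no bias, but they typically have dense local minimizers. As a compromise, Olsson, Carlsson and Gerosa \cite{ocg} proposed
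\begin{equation}\label{eq:r}
r_{\mu,\lambda}(x)=\sum_i\big(\mu-\max(\sqrt\mu-|x_i|,0)^2\big)+\lambda\|x\|_1 ,
\end{equation}
for which $\lambda_0=2\sqrt\mu+\lambda$ and $\lambda_\infty=\lambda$. They gave conditions for uniqueness of a sparse stationary point, and found experimentally that a small $\lambda$ helps to avoid the dense ones. Whether other dense minimizers remain is raised in \cite{ogc}.

Other guarantees for non-convex penalties use a side constraint \cite{lw}, a restricted class of local solutions \cite{fz}, or a non-separable penalty and suitable data \cite{ogc}. The strongest possible guarantee is that \eqref{eq:obj} is convex although $R$ is not. Separable penalties essentially cannot achieve this in under-determined problems, which led Selesnick \cite{sel} to a non-separable penalty built from $A$; see also \cite{lmc}. On the negative side, \cite{zwj} constructs a matrix for which all separable penalties have bad local minimizers, and \cite{cm} gives barriers for convex penalties with Gaussian matrices.

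These results leave open whether a better matrix could remove the conflict between bias and optimization. For stable recovery alone, order $K\log(n/K)$ measurements are necessary for every matrix and sufficient for a random one \cite{gg,fpru}. We show that bias reduction costs more, whatever the matrix. Throughout,
\[
N=n/K,\qquad L=\log N,\qquad \Lambda=\min\{L,\ \log K+L/\log L\}.
\]
Our contributions are the following.
\begin{itemize}
\item For $\sqrt{2/N}\le\varepsilon\le1/4$, a relative bias $\varepsilon$ in \eqref{eq:r} without local minimizers that miss the true support requires $m\gtrsim KL/(\varepsilon^2\log(1/\varepsilon))$ (Theorem~\ref{thm:sep}). The bound also holds for $(1+\varepsilon)$-approximate $\ell^1/\ell^1$ recovery. There the strongest earlier bound we know of is $K/\varepsilon^2+KL/\varepsilon$, due to Nelson, Nguyen and Woodruff \cite{nnw}, and order $KL/\varepsilon^2$ suffices.
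\item If $N$ is large and $m\le cKL\Lambda$, then every non-negative, sign and permutation invariant penalty that makes \eqref{eq:obj} convex has nearly the same bias as an $\ell^1$-norm with the same threshold, or more (Theorem~\ref{thm:convex}). An unbiased one is constant.
\item The same holds for penalties of the singular values and every linear operator on $n\times n$ matrices with $m\le cnKL$ measurements (Theorem~\ref{thm:rank}).
\item The last two bounds are sharp up to constants, for vectors when $K\ge n^\alpha$ and for matrices of every rank $K\le n/N_0$, with $N_0$ an absolute constant (Corollary~\ref{cor}).
\end{itemize}
These are bounds on objective functions. They do not restrict multi-stage algorithms.

\section{Local Minimizers and Shrinking Bias}

We write $x_S$ for $x$ with the elements outside $S$ set to zero, and $\|x\|_{(s)}$ for the Euclidean norm of its $s$ largest elements in magnitude. The null space constant of $A$ is
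\[
\gamma_K(A)=\sup\big\{\|h_S\|_1/\|h_{S^c}\|_1:\ 0\ne h\in\ker A,\ |S|\le K\big\},
\]
and it is $0$ if $A$ is injective. If $\gamma=\gamma_K(A)$ is finite, projecting onto $\ker A$ gives a constant $C_A$ with
\begin{equation}\label{eq:nsp}
\|d_S\|_1\le\gamma\|d_{S^c}\|_1+C_A\|Ad\|\qquad\text{for all $d$ and $|S|\le K$}.
\end{equation}
We first show that $\gamma_K(A)$ is the critical relative bias for \eqref{eq:r}.

\begin{proposition}\label{prop:local}
Let $R=r_{\mu,\lambda}$ with $\mu>0$ and $\lambda\ge0$, and let $b=Ax_0$.
\begin{itemize}
\item[(a)] If $\lambda/\lambda_0<\gamma_K(A)$, there are $K$-sparse $x_0\neq0$ with arbitrarily large non-zero elements for which \eqref{eq:obj} has a local minimizer that vanishes on $\supp x_0$.
\item[(b)] If $\lambda/\lambda_0>\gamma_K(A)$ and $x_0$ is $K$-sparse, all stationary points of \eqref{eq:obj} lie within a distance from $x_0$ that does not depend on $x_0$.
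\end{itemize}
\end{proposition}

\begin{proof}
Let $F$ be the objective, write $R(x)=\sum_i r(x_i)$, and put $\gamma=\gamma_K(A)$.

(a) If $\gamma=\infty$, take a $K$-sparse $x_0\in\ker A$ and the minimizer $0$. Otherwise let $h$ and $S\subset\supp h$ attain the supremum. Put $T=\supp h\setminus S$, $Z=(\supp h)^c$, $\sigma=\sign h$ and
\[
G(d)=-\tfrac\lambda\gamma\langle\sigma_S,d\rangle+\lambda\langle\sigma_T,d\rangle+\sum_{i\in Z}r(d_i)+\|Ad\|^2 .
\]
Applying \eqref{eq:nsp} to $d+th$ with $t$ large gives
$\langle\sigma_S,d\rangle\le\gamma(\langle\sigma_T,d\rangle+\|d_Z\|_1)+C_A\|Ad\|$.
Since $r\ge\lambda|\cdot|$, the function $G$ is bounded below. It is quadratic on each of finitely many polyhedra, and a quadratic that is bounded below on a polyhedron attains its infimum \cite{fw}. Let $d$ minimize $G$, and set $x_0=-(d+th)_S$ and $x=(d+th)_{S^c}$. For large $t$, the elements of $x$ on $T$ have signs $\sigma$ and magnitudes above $\sqrt\mu$. Hence for small $z$,
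\[
F(x+z)-F(x)=G(d+z)-G(d)+\sum_{i\in S}\big(r(z_i)+\tfrac\lambda\gamma\sigma_iz_i\big)\ge0,
\]
because $\lambda/\gamma<\lambda_0$.

(b) Let $S=\supp x_0$ and $d=x-x_0$. Stationarity means that $\zeta+2A^TAd=0$ for a subgradient $\zeta$, which satisfies $|\zeta_i|\le\lambda_0$ and $\zeta_ix_i\ge\lambda|x_i|$. Multiplying by $d$ and using \eqref{eq:nsp},
\[
0\ge(\lambda-\gamma\lambda_0)\|d_{S^c}\|_1-\lambda_0C_A\|Ad\|+2\|Ad\|^2 .
\]
This bounds $\|Ad\|$ and $\|d_{S^c}\|_1$, and then \eqref{eq:nsp} bounds $\|d_S\|_1$.
\end{proof}

To bound $\gamma_K$ from below we count the dimension of a space of products. For $t=1$ this is the Hadamard power argument of Alon \cite{alon}, which Lata{\l}a and Nayar \cite{ln} used for moments of random vectors. The gain here comes from multiplying over $t$ independent indices.

\begin{lemma}\label{lem:prod}
Let $V\subset\R^n$ be a subspace of dimension at most $m$, and let $I_1,\dots,I_t$ be independent random indices with distributions $\pi_1,\dots,\pi_t$. For every integer $p\ge1$, with $0/0=0$,
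\[
\E\sup_{v\in V}\prod_{a=1}^t\frac{v_{I_a}^{2p}}{\sum_i\pi_a(i)v_i^{2p}}\le\Big(e\Big(1+\frac m{pt}\Big)\Big)^{pt}.
\]
\end{lemma}

\begin{proof}
The random variable $f_v=\prod_av_{I_a}^p$ is a homogeneous polynomial of degree $pt$ in the coordinates of $v$ in a basis of $V$. The $f_v$ therefore span a space of dimension at most $\binom{m+pt-1}{pt}\le(e(1+m/(pt)))^{pt}$. If $\phi_1,\phi_2,\dots$ is an orthonormal basis of this space, then $f_v^2\le(\E f_v^2)\sum_l\phi_l^2$ by Cauchy--Schwarz. The expectation of $\sum_l\phi_l^2$ is the dimension, and $\E f_v^2$ is the product of the denominators.
\end{proof}

\begin{theorem}\label{thm:sep}
Let $0<\varepsilon\le1/4$ and $N\ge2/\varepsilon^2$. Every $m\times n$ matrix $A$ with
\[
m<\frac{K\log(n/K)}{40\,\varepsilon^2\log(1/\varepsilon)}
\]
has $\gamma_K(A)>\varepsilon$. Consequently:
\begin{itemize}
\item[(a)] If $\mu>0$ and $\lambda\le\varepsilon(2\sqrt\mu+\lambda)$, then $r_{\mu,\lambda}$ has the local minimizers of Proposition~\ref{prop:local}(a).
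\item[(b)] No map $\Delta$ satisfies $\|x-\Delta(Ax)\|_1\le(1+\varepsilon)\min_{|S|\le K}\|x_{S^c}\|_1$ for all $x$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\gamma_K(A)\le\varepsilon$, and let $V$ be the row space of $A$. For $|S|=K$, the functional $h_{S^c}\mapsto\sum_{i\in S}h_i$, $h\in\ker A$, is well defined and has norm at most $\varepsilon$ with respect to $\|\cdot\|_1$. By Hahn--Banach there is a $v\in V$ that equals $1$ on $S$ and has magnitude at most $\varepsilon$ elsewhere.

Take $K$ disjoint groups of $N'=\lfloor N\rfloor$ indices, and let $I_a$ be uniform on group $a$. Put $p=\lfloor\log N'/(2\log(1/\varepsilon))\rfloor\ge1$. For any outcome $S=\{I_1,\dots,I_K\}$, the vector $v$ above makes each numerator in Lemma~\ref{lem:prod} equal to $1$, and each denominator at most $1/N'+\varepsilon^{2p}\le2\varepsilon^{2p}$. Hence $(2\varepsilon^{2p})^{-1}\le(e(1+m/(pK)))^p$, and
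\[
m\ge pK\Big(\frac1{2e\varepsilon^2}-1\Big)\ge\frac{pK}{9\varepsilon^2}\ge\frac{K\log N'}{36\,\varepsilon^2\log(1/\varepsilon)} .
\]
Since $\log N'\ge0.9L$, this contradicts the assumption on $m$. Part (a) follows from Proposition~\ref{prop:local}. A map as in (b) has $\Delta(0)=0$, so applying it to $h\in\ker A$ gives $\gamma_K(A)\le\varepsilon$.
\end{proof}

Only the factor $\log(1/\varepsilon)$ can be improved. If $\delta_s\le1/2$, the usual splitting of $h$ into sorted blocks of length $s$ gives
\begin{equation}\label{eq:block}
\|h\|_{(s)}\le\sqrt{3/s}\,\|h\|_1+\sqrt2\,\|Ah\| .
\end{equation}
Thus $\gamma_K(A)<\varepsilon$ when $s\ge12K/\varepsilon^2$. A Gaussian matrix has $\delta_s\le1/2$ with high probability when $m\ge Cs\log(en/s)$ \cite{bddw}, so order $KL/\varepsilon^2$ measurements suffice in Proposition~\ref{prop:local}(b).

\section{Convex Formulations}

We now allow non-separable penalties. We call $R$ \emph{invariant} if it is unchanged by permutations and sign changes of the elements. Apart from this, $R$ may depend on $A$ in any way. Note that convexity of \eqref{eq:obj} does not depend on $b$.

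\begin{theorem}\label{thm:convex}
For every $\varepsilon>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and let $A$ be any $m\times n$ matrix with $m\le cKL\Lambda$. If $R:\R^n\to[0,\infty)$ is invariant and \eqref{eq:obj} is convex, then
\[
\lambda_0(R)\le(1+\varepsilon)\lambda_\infty(R).
\]
If moreover $\lambda_\infty(R)=0$, then $R$ is constant.
\end{theorem}

Invariance cannot be dropped. The penalty $\|x\|_1-\min_v(\|v\|_1+\|A(x-v)\|^2)$ of \cite{sel} makes \eqref{eq:obj} convex and has threshold $1$. By \eqref{eq:nsp} it is bounded on $K$-sparse vectors whenever $\gamma_K(A)\le1$.

The proof has two parts. We first find null space vectors that have a sparse head of squared norm about $\Lambda/m$, and a widely spread tail of $\ell^1$-norm $1$. An invariant $R$ is convex along all rearrangements of such vectors. A tail can be halved about $L$ times, and each halving gives a rise proportional to $\Lambda/m$ in a certain maximum. The total $L\Lambda/m$ is too large if it is much greater than $1/K$. From now on all estimates are made for sufficiently large $N$.

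\subsection{Null Space Vectors with a Heavy Head}

\begin{lemma}\label{lem:head}
There is an absolute constant $c_0>0$ such that, for $N$ large and $KL\le m\le KL^2$, every $m\times n$ matrix $A$ admits vectors $u,w$ with $Au=Aw$ and the following properties, where $S=\supp u$.
\begin{itemize}
\item[(i)] $|S|\le\max(2,K/2)$, and the non-zero elements of $u$ form pairs of equal magnitude.
\item[(ii)] $\|w\|_1\le1$, and $\|w_J\|_1\le L^{-4}$ whenever $|J|\le2KN^{5/6}$.
\item[(iii)] $\|(u-w)_S\|^2\ge c_0\Lambda/m$.
\end{itemize}
\end{lemma}

The lower bound of Garnaev and Gluskin \cite{gg} gives a null space vector with $\|h\|^2\gtrsim(L/m)\|h\|_1^2$. The point of the lemma is that the energy sits in only $K$ elements, and that the tail is spread.

\begin{proof}
\emph{Case 1: $\log K<L/\log L$.} Here $\Lambda\le2L/\log L$. Put
\[
p=\lfloor L/(60\log L)\rfloor\ge2,\qquad k=2\max(1,\lfloor K/4\rfloor),
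\]
so that $pk\le m$. Let $V_1$ be the set of $v$ in the row space of $A$ with $\frac1n\sum_iv_i^{2p}\le1$. Choose $S$ uniformly among the sets of size $k$. For $t\le k$, let $Y_t$ be the supremum over $v\in V_1$ of the $t$-th largest of the numbers $|v_i|$, $i\in S$. Then
\[
Y_t^{2pt}\le\sum_{T\subset S,\,|T|=t}\ \sup_{v\in V_1}\prod_{i\in T}v_i^{2p}.
\]
A uniform $t$-tuple of distinct indices has density at most $2^t$ with respect to independent uniform indices. Lemma~\ref{lem:prod} therefore gives $\E Y_t^{2pt}\le\binom kt2^t(2em/(pt))^{pt}$, and so
\[
\sum_{t\le k}\E Y_t\le\sum_{t\le k}\Big(\frac{2ek}t\Big)^{1/4}\sqrt{\frac{2em}{pt}}\le15\sqrt{\frac{mk}p}.
\]
Fix an $S$ for which $\sum_tY_t$ is at most this bound. Let $u$ equal $(15\sqrt{mk/p})^{-1}$ on $S$ and $0$ elsewhere. Then $\|u\|^2=p/(225m)$ and $\langle u,v\rangle\le1$ on $V_1$. By Hahn--Banach there is a $w$ with $Aw=Au$ and $\|w\|_q\le n^{-1/(2p)}$, where $q$ is conjugate to $2p$. H\"older's inequality gives $\|w_J\|_1\le(|J|/n)^{1/(2p)}$ for all $J$, which implies (ii). Finally $\|u\|_1\ge1/(30L)\ge2\|w_S\|_1$. Hence $\|(u-w)_S\|\ge\|u\|_1/(2\sqrt k)=\|u\|/2$, which implies (iii).

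\emph{Case 2: $\log K\ge L/\log L$.} Now $K$ is large, and $\Lambda\le2\Lambda_0$ with $\Lambda_0=\min(L,\log K)$. We add two elements to $u$ at a time, and represent them by reweighting the current tail. Repeated reweighting of this kind resembles stochastic localization \cite{eldan}.

A vertex of $\ker A\cap[-1,1]^n$ has at least $n-m$ elements of magnitude $1$. After scaling it gives a starting point $u=0$, $w\in\ker A$ with $\|w\|_1=1$ and $\|w\|^2\le2/n$. We will maintain
\begin{equation}\label{eq:inv}
Au=Aw,\qquad\|u\|_0\le K/2,\qquad\|w\|_1\ge1,\qquad\beta:=\|w\|^2\le15N^{1/8}/n .
\end{equation}

Let $J$ be the set of $j\notin\supp u$ with $0<|w_j|\le2\beta$. The elements larger than $2\beta$ have total magnitude at most $1/2$, so $\|w_J\|_1\ge1/2-K\beta\ge3/8$. Let $b_j\in\R^{m+1}$ be column $j$ of $A$ with $\sign w_j$ appended, and put $\Sigma=\sum_{j\in J}|w_j|b_jb_j^T$. Then
\[
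\sum_{j\in J}|w_j|\,b_j^T\Sigma^\dagger b_j\le m+1\le2m .
\]
The indices in $J$ with $b_j^T\Sigma^\dagger b_j\le8m$ thus carry weight at least $1/8>2\beta$, so there are two of them, $i$ and $i'$. With $e_i$ the standard basis vectors, set
\[
d=\sign(w_i)e_i-\sign(w_{i'})e_{i'},\qquad z=\sum_jd_jb_j,\qquad g_j=|w_j|\,b_j^T\Sigma^\dagger z\quad(j\in J),
\]
and $g_j=0$ outside $J$. Since $\sum_jg_jb_j=z$, we have
\[
Ag=Ad,\qquad\langle\sign w,g\rangle=0,\qquad\sum_{j\in J}\frac{g_j^2}{|w_j|}=z^T\Sigma^\dagger z\le M:=32m .
\]
Changing the sign of both $d$ and $g$ if necessary, we may assume $\langle w,g\rangle\le0$. For $\eta>0$ it follows that
\[
\|w+\eta g\|^2\le\beta(1+2M\eta^2),\qquad
0\le\|w+\eta g\|_1-\|w\|_1\le G(\eta):=2\sum_j(\eta|g_j|-|w_j|)_+ .
\]
Integrating term by term,
\[
\int_0^\infty G(\eta)\,\eta^{-3}\,d\eta=\sum_{j\in J}\frac{g_j^2}{|w_j|}\le M .
\]
The interval where $K^{-1/2}\le M\eta^2\le1$ has measure $\frac14\log K$ with respect to $d\eta/\eta$. It therefore contains an $\eta$ with $G(\eta)\le4M\eta^2/\log K$. We replace $(u,w)$ by $(u+\eta d,w+\eta g)$.

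Stop as soon as the sum of the numbers $M\eta^2$ reaches $\Lambda_0/16$. The sum is then at most $\Lambda_0/16+1$, and the number of steps is at most $1+\sqrt K\Lambda_0/16\le K/4$. At all times $\|w\|^2\le(2/n)\exp(\Lambda_0/8+2)$, so \eqref{eq:inv} is maintained. At the end,
\[
\|w\|_1\le1+\frac{4(\Lambda_0/16+1)}{\log K}\le2,\qquad\|u\|^2=2\sum\eta^2\ge\frac{\Lambda_0}{256m}.
\]
Divide $u$ and $w$ by $2$. The bound on $\|w\|^2$ gives $\|w_J\|_1\le\sqrt{30}\,N^{-1/48}$ for $|J|\le2KN^{5/6}$. It also gives $\|w\|\le\|u\|/2$, because $m\le KL^2$. This proves (i)--(iii).
\end{proof}

\subsection{Convexity Along the Null Space}

Let $\D$ be the set of all signed permutations of vectors in $\ker A$. The data term is constant along $\ker A$. Hence an invariant $R$ that makes \eqref{eq:obj} convex is continuous, and convex on every line with direction in $\D$. We call $\xi$ \emph{$j$-flat} if it has exactly $j$ non-zero elements, each of magnitude $1/j$. Put
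\[
\dn x=\|x\|_1+4L\sqrt K\,\|x\| .
\]
We only need the following three properties, the last of which involves a parameter $s>0$.
\begin{itemize}
\item[(H1)] On every $\ell^1$-ball centered at $0$, $R$ attains its maximum at a vector with at most $n/2$ non-zero elements.
\item[(H2)] For every $v$ there is an $h\in\D$ with $\|v-h\|\le LN^{-1/2}\|v\|$.
\item[(H3)] For every integer $j\in[KN^{2/3},KN^{5/6}]$, $\D$ contains a vector $u+\xi+\zeta$, where $\xi$ is $j$-flat, $\supp u$ is disjoint from $\supp\xi\cup\supp\zeta$, and
\[
\|u\|_0\le\max(2,\tfrac34K),\quad\|u\|^2\ge\frac1s,\quad\Big|\sum_iu_i\Big|\le L^{-2},\quad\dn\zeta\le L^{-2},\quad\|\zeta\|_0\le\frac n4 .
\]
\end{itemize}

\begin{lemma}\label{lem:H}
Let $N$ be large and $KL\le m\le KL^2$. If $R$ is invariant and \eqref{eq:obj} is convex, then (H1)--(H3) hold with $s=m/(c_0\Lambda)$.
\end{lemma}

\begin{proof}
Any $m+2$ non-zero elements of a vector can be perturbed, in two opposite directions, without changing its image under $A$ or its $\ell^1$-norm. The vertices of the intersection of an $\ell^1$-ball with $x+\ker A$ are therefore $(m+1)$-sparse. Since $R$ is convex on this polytope, (H1) follows.

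If $P$ projects onto the row space of $A$ and $\pi$ is a random signed permutation, then $\E\|P\pi v\|^2\le\frac mn\|v\|^2$. This gives (H2).

For (H3), take $u,w,S$ from Lemma~\ref{lem:head} and put $h=u-w\in\ker A$. Let $E$ be the set of $i\notin S$ with $|w_i|>1/j$. Then $|E|\le j$, so $\|w_{S\cup E}\|_1\le L^{-4}$. Let $S'$ consist of $S$ and the indices of the $\lfloor K/4\rfloor$ largest elements of $w_E$, or of $S\cup E$ if $E$ is smaller than that. The head $h_{S'}$ has the required sparsity and norm. By Lemma~\ref{lem:head}(i), a change of signs makes its sum at most $L^{-4}$ in magnitude. The elements of $h_{E\setminus S'}$ are at most $4L^{-4}/K$ in magnitude, so $\dn{h_{E\setminus S'}}\le9L^{-3}$.

Let $O=(S\cup E)^c$ and replace $h_O$ by a vertex $z$ of the non-empty polytope
\[
\{z:\ \supp z\subset O,\ Az=Ah_O,\ \|z\|_1\le1,\ \|z\|_\infty\le1/j\}.
\]
If $\|z\|_1<1$, then fewer than $j$ elements have magnitude $1/j$. The other indices in $O$ number more than $m$ and support a null space vector, which is impossible at a vertex. So $\|z\|_1=1$. As above, at most $m+1$ magnitudes lie strictly between $0$ and $1/j$. Rounding these gives a $j$-flat $\xi$ with $\dn{z-\xi}\le8L^2N^{-2/3}$. Now take $\zeta=h_{E\setminus S'}+z-\xi$.
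\end{proof}

The next lemma is in the spirit of the staircase constructions for separately convex functions \cite{cfm}, but it is proved by a maximum principle. Define
\[
B(T)=\max_{\|x\|_1\le T}R(x),\qquad B_K(T)=\max_{\|x\|_1\le T,\ \|x\|_0\le K}R(x).
\]

\begin{lemma}\label{lem:max}
Let $0<\delta\le1/20$ and let $N$ be large. Let $\D$ be closed under scalar multiples and signed permutations. Let $R\ge0$ be continuous, invariant, and convex along the directions in $\D$. If (H1)--(H3) hold with $s\le\delta^3KL/12$, then for all $T>0$,
\[
B(T)\le B_K((1+\delta)T)+22\,\delta B(4T).
\]
\end{lemma}

\begin{proof}
By rescaling we may take $T=1$. Put $\Omega=B(4)$, which we may assume to be positive.

\emph{A Lipschitz estimate.} If $h\in\D$ and both $x$ and $x+h$ have $\ell^1$-norm at most $3$, then $|R(x+h)-R(x)|\le\Omega\|h\|_1$. This follows from convexity and $R\ge0$, by extending the segment one unit in each direction. Given $w=w_0$, use (H2) repeatedly to write $w_i=h_i+w_{i+1}$ with $h_i\in\D$,
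\[
\|w_{i+1}\|\le\tfrac12\|w_i\|,\qquad\|w_{i+1}\|_1\le L\sqrt K\,\|w_i\| .
\]
Then $w=\sum_ih_i$ and $\sum_i\|h_i\|_1\le\dn w$. Therefore
\begin{equation}\label{eq:lip}
|R(y+w)-R(y)|\le\Omega\dn w\qquad\text{if }\|y\|_1\le2\text{ and }\dn w\le1 .
\end{equation}

\emph{An auxiliary maximum.} Let $I$ be the first $\lfloor n/2\rfloor$ indices. Call $(w,r)$ \emph{admissible} if $w_I=0$, $\dn w\le3\delta$ and $1\le r\le1+\delta$. For such pairs define the continuous function
\[
\Theta(w,r)=\max_{\supp y\subset I,\ \|y\|_1\le r}\ R(y+w)+\delta\Omega\,q(y),\qquad
q(y)=\sum_i\min(Ky_i^2,\,8|y_i|).
\]
Here $0\le q\le16$, so $0\le\Theta<2\Omega$. By (H1), invariance and \eqref{eq:lip}, we have $\Theta\ge B(1)-3\delta\Omega$. If some admissible pair has a $K$-sparse maximizer $y$, then \eqref{eq:lip} gives $\Theta\le B_K(1+\delta)+19\delta\Omega$ there, and the lemma follows. We assume that there is no such pair and derive a contradiction.

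\emph{One step.} Take $u+\xi+\zeta$ from (H3), rearranged so that $\xi$ and $\zeta$ vanish on $I$, and put $\sigma=\sum_iu_i$. Consider
\[
\vartheta(t)=\Theta\big(w+t\delta(\xi+\zeta),\ r+t\delta\sigma\big),\qquad-1\le t\le1,
\]
and suppose that all these pairs are admissible. Fix $t\in(-1,1)$ and a maximizer $y$. It has at least $K+1$ non-zero elements, and fewer than $K/4$ of them have magnitude $8/K$ or more. So there are at least $\|u\|_0$ indices with $0<|y_i|<8/K$. Place the non-zero elements of $u$ at such indices, each multiplied by the sign of the corresponding $y_i$, and call the result $\tilde u$. Then $\tilde u+\xi+\zeta\in\D$, and for small $\theta$,
\[
\|y\pm\theta\delta\tilde u\|_1=\|y\|_1\pm\theta\delta\sigma,\qquad
\tfrac12\sum_\pm q(y\pm\theta\delta\tilde u)=q(y)+K\theta^2\delta^2\|u\|^2 .
\]
The vectors $y\pm\theta\delta\tilde u$ are thus feasible at $t\pm\theta$. Convexity of $R$ along $\tilde u+\xi+\zeta$ gives
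\[
\tfrac12\big(\vartheta(t+\theta)+\vartheta(t-\theta)\big)\ge\vartheta(t)+\kappa\theta^2,\qquad\kappa=\delta^3\Omega K/s .
\]
Hence the continuous function $\vartheta(t)-\kappa t^2$ is convex, and $\max(\vartheta(1),\vartheta(-1))\ge\vartheta(0)+\kappa$.

\emph{Iteration.} Let $j$ be the largest power of two not exceeding $KN^{5/6}$. Start from $r=1+\delta/2$ and $w=\delta\xi_0$, where $\xi_0$ is $j$-flat and vanishes on $I$. In the step above, arrange that $\xi$ is $\xi_0$ with half of its signs changed. Then $\|\xi_0+t\xi\|_1=1$ and $\|\xi_0+t\xi\|^2\le2/j$ for $|t|\le1$, and both $\xi_0+\xi$ and $\xi_0-\xi$ are $(j/2)$-flat. Move to the better endpoint, and repeat with the new flat vector in place of $\xi_0$, for $\ell=\lceil L/6\rceil$ steps in all.

The sizes $j$ stay above $KN^{2/3}$, and the terms $\zeta$ accumulate in $w$. Along the way,
\[
\dn w\le\delta\big(1+4\sqrt2\,LN^{-1/3}+\ell L^{-2}\big)\le3\delta,\qquad|r-1-\delta/2|\le\delta\ell L^{-2}\le\delta/2,
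\]
so all pairs are admissible. At the end $\Theta\ge\ell\kappa\ge2\Omega$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Choose $\delta<1/352$ with $(1+\delta)/(1-88\delta)\le1+\varepsilon$, and put $c=\min(1,c_0\delta^3/12)$. Adding zero rows, we may assume that $m=\lfloor cKL\Lambda\rfloor$, which lies in $[KL,KL^2]$ for large $N$. Lemmas~\ref{lem:H} and~\ref{lem:max} then apply.

We may assume that $\lambda_\infty(R)$ is finite. For any $\lambda>\lambda_\infty(R)$ there is a $C$ with $B_K(T)\le C+\lambda T$ for all $T$. The convex function $R(x)+\|Ax\|^2$ attains its maximum on an $\ell^1$-ball at a vertex, so $B(T)=O(T^2)$ as $T\to\infty$. Since $22\delta<1/16$, the remainder tends to zero when Lemma~\ref{lem:max} is iterated, and
\[
B(T)\le\frac C{1-22\delta}+\frac{(1+\delta)\lambda T}{1-88\delta}\le2C+(1+\varepsilon)\lambda T .
\]
For $h\in\D$, the convex function $t\mapsto R(x+th)$ therefore has slope at most $(1+\varepsilon)\lambda\|h\|_1$. Letting $\lambda$ decrease to $\lambda_\infty(R)$, we obtain
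\[
R(x+h)-R(x)\le(1+\varepsilon)\lambda_\infty(R)\|h\|_1\qquad\text{for all $x$ and all $h\in\D$}.
\]
Taking $x=0$ and $h\to0$ gives the first claim. If $\lambda_\infty(R)=0$, then $R$ is constant along $\D$, and $\D$ spans $\R^n$.
\end{proof}

\section{Rank Regularization}

For $n\times n$ matrices we consider $R(X)+\|\A X-b\|^2$ with a linear operator $\A:\R^{n\times n}\to\R^m$. Here $R$ is called invariant if it depends only on the singular values. The slopes \eqref{eq:slopes} are defined with the rank and the nuclear norm in place of $\|\cdot\|_0$ and $\|\cdot\|_1$. The following theorem is proven in Appendix~\ref{app:rank}.

\begin{theorem}\label{thm:rank}
For every $\varepsilon>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and let $\A$ be any linear operator with $m\le cnKL$. If $R\ge0$ is finite and invariant and $R(X)+\|\A X-b\|^2$ is convex, then $\lambda_0(R)\le(1+\varepsilon)\lambda_\infty(R)$. If moreover $\lambda_\infty(R)=0$, then $R$ is constant.
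\end{theorem}

\section{Oracle Solutions and Sharpness}

To show that the bounds are sharp we construct an unbiased penalty that does give a convex objective. It combines the shape of SCAD with an entropy term, which is the standard source of curvature with respect to the $\ell^1$-norm. As in \cite{ogc}, the penalty grows more steeply when more than $K$ elements are active. Let $L\ge2$, and let $\rho$ be the even function with $\rho(0)=0$ and
\[
\rho'(t)=1+\frac{\log(1+Nt)}{\log(1+N)}\quad(0<t\le1),\qquad\rho'(t)=2(2-t)_+\quad(t\ge1).
\]
For $\tau>0$ define
\begin{equation}\label{eq:Rtau}
R_\tau(x)=\max_{\theta\ge\tau}\ \theta^2\sum_i\rho(x_i/\theta)-\rho(2)K(\theta^2-\tau^2).
\end{equation}
For matrices, apply this to the singular values. The next result is proven in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
The penalty $R_\tau$ is non-negative and invariant, with $\lambda_0\ge\tau$ and $\lambda_\infty=0$. Suppose that $\omega>0$ and
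\begin{equation}\label{eq:cond}
52\|h\|_{(K)}^2\le\frac{\|h\|_1^2}{216KL}+\frac{\|Ah\|^2}\omega\qquad\text{for all }h .
\end{equation}
Then $\omega R_\tau(x)+\|Ax-b\|^2$ is convex. These statements also hold for matrices, with the norms of the singular values. In the vector case, let $x$ be a least squares solution on a support of size at most $K$, an ``oracle solution''. If its elements on that support are at least $2\tau$ in magnitude and $2\|A^T(Ax-b)\|_\infty\le\omega\tau$, then $x$ is a global minimizer.
\end{proposition}

\begin{corollary}\label{cor}
Let $m^*$ be the least $m$ for which there are an operator with $m$ measurements and a non-constant invariant penalty $R\ge0$ with $\lambda_\infty(R)=0$ that give a convex objective. There are absolute constants $c,C,N_0>0$ such that for $N\ge N_0$,
\[
cKL\Lambda\le m^*\le CKL^2\quad\text{for vectors},\qquad cnKL\le m^*\le CnKL\quad\text{for $n\times n$ matrices}.
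\]
In particular, for vectors with $n^\alpha\le K\le n/N_0$ and $0<\alpha<1$,
\[
c\,\alpha K\log^2(n/K)\le m^*\le CK\log^2(n/K).
\]
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:convex} and~\ref{thm:rank} with $\varepsilon=1$. By \eqref{eq:block}, which holds equally for singular values, \eqref{eq:cond} is satisfied with $\omega=1/208$ if $\delta_s\le1/2$ for $s=\lceil7\cdot10^4KL\rceil$. Gaussian operators achieve this with order $s\log(en/s)$ measurements for vectors \cite{bddw} and order $sn$ for matrices \cite{cp}. Finally, $K\ge n^\alpha$ implies $\Lambda\ge\alpha L$.
\end{proof}

Two gaps remain: the factor $\log(1/\varepsilon)$ in Theorem~\ref{thm:sep}, and a factor of at most $\log L$ in Corollary~\ref{cor} for vectors with $K=n^{o(1)}$. For $K=1$, both contain a classical question. An $n\times n$ matrix with unit diagonal and off-diagonal magnitudes at most $\varepsilon$ has $\gamma_1\le\varepsilon$. If $\varepsilon$ is a small multiple of $L^{-1/2}$, it also satisfies \eqref{eq:cond} for some $\omega$. Improving either lower bound for $K=1$ would therefore improve Alon's bound $\log n/(\varepsilon^2\log(1/\varepsilon))$ on the rank of such matrices \cite{alon}.

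\appendix

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Adding zero measurements, assume that $m=\lfloor cnKL\rfloor\in[nK,nKL]$. Let $\D$ be the set of vectors whose magnitudes are the singular values of a matrix in $\ker\A$. The function $x\mapsto R(\diag x)$ is invariant and convex along $\D$. We verify (H1)--(H3) for it with $s=4m/n$. Lemma~\ref{lem:max} then applies if $c\le\delta^3/48$. The rest of the proof of Theorem~\ref{thm:convex} is unchanged, since the nuclear norm ball is the convex hull of its rank one matrices.

We use Mirsky's inequality \cite{mirsky}: for every invariant norm, the distance between the sorted singular value vectors of $X$ and $Y$ is at most the norm of the singular value vector of $X-Y$.

\emph{(H1).} Suppose that $q>2\sqrt m$ singular values of $W$ are positive, with singular vectors $U_q$ and $V_q$. Since $q(q+1)/2>m+1$, there is a symmetric $H\neq0$ with $\tr H=0$ and $U_qHV_q^T\in\ker\A$. Small multiples of this matrix preserve the nuclear norm of $W$ and change only these $q$ singular values. An extreme point of the intersection of a nuclear norm ball with $X+\ker\A$ therefore has rank at most $2\sqrt m\le2K\sqrt{NL}\le n/2$.

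\emph{(H2).} Let $P$ project onto $(\ker\A)^\perp$, and let $X$ be $\diag v$ multiplied on both sides by independent uniformly random orthogonal matrices. Then
\begin{equation}\label{eq:rot}
\E\|PX\|_F^2\le m\|v\|^2/n^2\le(L/N)\|v\|^2 ,
\end{equation}
and (H2) follows from Mirsky's inequality.

\emph{(H3).} Let $k=2\max(1,\lfloor K/4\rfloor)$. By \eqref{eq:rot} there is a matrix $U$ of rank $k$ with equal non-zero singular values such that $\|U\|_F^2=n/m$ and $E=-PU$ has $\|E\|_F^2\le1/n$. Note that $U+E\in\ker\A$.

Let $\mathcal B$ be the space of matrices whose row and column spaces are orthogonal to those of $U$. Project $E$ onto $\mathcal B$, delete the singular values larger than $1/j$, and call the result $W_0$. At most $j^2/n\le KN^{2/3}$ values are deleted. So $E'=E-W_0$ has rank at most $2KN^{2/3}$ and $\|E'\|_F^2\le1/n$. Also $\|W_0\|_*\le1$.

Let $W$ be an extreme point of
\[
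\{W\in\mathcal B:\ \A W=\A W_0,\ \|W\|_*\le1,\ \|W\|_{\rm op}\le1/j\}.
\]
If $\|W\|_*<1$, fewer than $j$ singular values equal $1/j$. The block of $\mathcal B$ complementary to them has dimension at least $(n-k-j)^2>m$ and contains a feasible perturbation, which is impossible. So $\|W\|_*=1$. By the argument for (H1), at most $2K\sqrt{NL}$ singular values lie in $(0,1/j)$. Rounding them gives $W=\Xi+E''$, where $\Xi\in\mathcal B$ has $j$-flat singular values.

The matrix $U+\Xi+E'+E''$ lies in $\ker\A$ and has rank at most $n/4$. The singular values of $E'+E''$ have $\diamond$-norm $O(\sqrt L\,N^{-1/6})$. By Mirsky's inequality, the singular values of $U+\Xi+E'+E''$ are those of $U$ and $\Xi$, plus an error of at most this $\diamond$-norm. Let $u$ consist of the $k$ perturbed singular values of $U$, half of them with negative sign, and let $\zeta$ be the rest of the error. Since $\|U\|_F^2\ge1/(KL)$, we get $\|u\|^2\ge n/(4m)$ for large $N$. The other bounds in (H3) follow from the size of the error. \qed

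\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The maximum in \eqref{eq:Rtau} is attained and is continuous in $x$, because $\rho(t)\le2|t|$. The derivative of the maximized expression with respect to $\theta^2$ is
\[
\sum_i\chi(|x_i|/\theta)-\rho(2)K,\qquad\chi(t)=\rho(t)-t\rho'(t)/2 .
\]
The function $\chi$ is non-decreasing, has $\chi'\ge1/4$ on $(0,1)$, and equals $\rho(2)\le3$ for $t\ge2$. Two facts follow. First, $R_\tau(x)\ge\tau^2\sum_i\rho(x_i/\tau)$, with equality for $K$-sparse $x$. This gives $R_\tau\ge0$, $\lambda_0\ge\tau$ and $\lambda_\infty=0$. Second, at a maximizing $\theta$,
\begin{equation}\label{eq:count}
\sum_i\min(|x_i|/\theta,1)\le12K .
\end{equation}

We prove the curvature estimate for matrices, and obtain vectors as the diagonal case. Fix $X$, a direction $H$ and a maximizing $\theta$. By rescaling, assume that $\theta=1$. Write $\hat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, so that $\sum_i\rho(\sigma_i(X))=\frac12\tr\rho(\hat X)$. Let $(a_i,p_i)$ and $(a_j',p_j')$ be orthonormal eigenpairs of $\hat X$ and $\hat X+t\hat H$. For small $|t|$, \eqref{eq:count} gives $\sum_i\min(|a_i|,1)\le25K$, and likewise for the $a_j'$.

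Set $\rho'(0)=0$, $d(a)=|a|+1/N$ and $\Phi(a,a')=\rho(a')-\rho(a)-\rho'(a)(a'-a)$. We always have $\Phi\ge-(a'-a)^2$, and for $|a|,|a'|<1$ we have
\[
\Phi(a,a')\ge\frac{(a'-a)^2}{4L(d(a)+d(a'))}.
\]
Let $G_{ij}=\langle p_i,\hat Hp_j'\rangle$, so that $tG_{ij}=(a_j'-a_i)\langle p_i,p_j'\rangle$. Split $G=G_1+G_2$, where $G_1$ is the block with $|a_i|,|a_j'|<1$. Then
\begin{align*}
\tr\big[\rho(\hat X+t\hat H)-\rho(\hat X)-t\rho'(\hat X)\hat H\big]
&=\sum_{i,j}\langle p_i,p_j'\rangle^2\,\Phi(a_i,a_j')\\
&\ge t^2\Big(\sum_{i,j}\frac{(G_1)_{ij}^2}{4L(d(a_i)+d(a_j'))}-\|G_2\|_F^2\Big).
\end{align*}
Write $\|G_1\|_*=\langle G_1,Q\rangle$ with a contraction $Q$ supported on the same block. Then $\sum Q_{ij}^2(d(a_i)+d(a_j'))\le54K$. By Cauchy--Schwarz, the last sum in the display is at least $\|G_1\|_*^2/(216KL)$.

The matrix $G_2$ is supported on at most $25K$ rows and $25K$ columns. Hence
\[
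\|G_2\|_F^2\le52\|H\|_{(K)}^2,\qquad\|G_1\|_*^2\ge2\|H\|_*^2-50K\|G_2\|_F^2 .
\]
Using the same $\theta$ at $X\pm tH$ and averaging, we obtain for small $t$
\[
\tfrac12\big(R_\tau(X+tH)+R_\tau(X-tH)\big)-R_\tau(X)\ge t^2\Big(\frac{\|H\|_*^2}{216KL}-52\|H\|_{(K)}^2\Big).
\]
Under \eqref{eq:cond}, the objective is therefore locally midpoint convex on every line. Since it is continuous, it is convex.

Finally, let $x$ be an oracle solution as in the statement, with support $S$. The lower bound $\tau^2\sum_i\rho(x_i/\tau)$ equals $R_\tau$ at $x$, and its derivative there in a direction $h$ is $\tau\|h_{S^c}\|_1$. The derivative of the data term is at least $-\omega\tau\|h_{S^c}\|_1$. All directional derivatives of the convex objective are thus non-negative at $x$, so $x$ is a global minimizer. \qed

\end{document}
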